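# Underspecification Sets an Exact Limit on Seed-Specific Failure in Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Two predictors that differ only in their random seed can have the same test risk and yet respond differently to a distribution shift. D'Amour et al. (2020) formalized this effect as a constrained problem: maximize the risk of one seed over nearby distributions, while keeping the risk of a typical seed low. They analyzed one mean shift in a random feature model and left the worst shift open. We solve the problem asymptotically, both for mean shifts and for a nonparametric class of input-dependent shifts, at every tolerated level of harm to other seeds. The formulas cover ridge regression and exact minimum-norm interpolation, and hold from widths proportional to the dimension $d$ to arbitrarily large widths. We find that one seed can be harmed at asymptotically no cost to the others, that this harm is of first order in the size of the shift, and that shifts much smaller than the input can single out a seed precisely when the width is $o(d^2)$.

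## 1 Introduction

Retraining a model with a new seed usually leaves its held-out risk unchanged. It need not leave its behavior on other distributions unchanged. D'Amour et al. (2020) call this ambiguity *underspecification*, and document it in several applications. Their theoretical example is random feature regression with sample size $n$, width $N$ and dimension $d$ all proportional. They construct a small mean shift that inflates the risk of a chosen seed much more than the risk of an independent one.

That example gives a lower bound on the severity of the problem. The shift is not claimed to be optimal, it does some harm to every seed, and one step of its analysis is only sketched, through a Gaussian substitution.

We make two claims. The first is that the constrained worst-case problem has an explicit solution (Theorem 1). We prove matching upper and lower bounds for mean shifts, which answers the question left open by D'Amour et al., and for shifts that may move each input in its own way. The second class is substantially more harmful. With no harm to other seeds, a shift of small size $\Delta$ raises the chosen seed's risk by order $\Delta$, whereas a mean shift raises it by order $\Delta^2$.

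The second claim is that overparameterization removes this failure mode only at a very large width. The shift needed to single out a seed has size of order $\sqrt{N/d}$, with an explicit constant. Inputs have norm $\sqrt d$, so the effect persists until $N$ is of order $d^2$ (Corollary 2).

**Organization.** Section 2 defines the problem and reviews related work. Section 3 illustrates the mechanism in a linear model. Section 4 states the results, and Section 5 discusses them. Complete proofs are in Appendix A.

## 2 Preliminaries and Related Work

### 2.1 The Random Feature Pipeline

Let $\mathsf P$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The rows $x_1,\dots,x_n$ of $X$ are iid from $\mathsf P$. The label $y_i$ is $f_*(x_i)=\langle\beta,x_i\rangle$ plus independent $\mathsf N(0,s^2)$ noise, where $\|\beta\|=r>0$ and $s\ge0$.

A *seed* is a matrix $W\in\mathbb R^{N\times d}$ whose rows $w_j$ are iid uniform unit vectors. With $Z=\sigma(XW^\top)$, the pipeline returns
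$$f_W(x)=\theta^\top\sigma(Wx),\qquad \theta=\arg\min_\vartheta\ \|y-Z\vartheta\|^2+\lambda N\|\vartheta\|^2 .$$
Here $\lambda\ge0$ is fixed, and $\lambda=0$ means $\theta=Z^+y$. All seeds are trained on the same data. We let $d\to\infty$ with
$$n/d\to\psi_2\in(0,\infty),\qquad N/d\to\psi_1\in(0,\infty],$$
and require $\psi_1\ne\psi_2$ if $\lambda=0$. When $\psi_1=\infty$, the width may grow at any rate.

The activation $\sigma$ is Lipschitz, and is continuously differentiable outside a finite set, on which we put $\sigma'=0$. For $G\sim\mathsf N(0,1)$, let
$$\mu_1=\mathbb E\sigma'(G),\qquad \mu_*^2=\operatorname{Var}\sigma(G)-\mu_1^2,\qquad \mu_\sharp^2=\operatorname{Var}\sigma'(G).$$
We assume $\mu_1\neq0$ and $\mu_*>0$. ReLU satisfies all these conditions.

### 2.2 Shifts and Seed-Specific Risk

A *perturbation* is a random pair $(x,u)$ with $x\sim\mathsf P$. It induces a test distribution $\mathsf Q$, the law of $x+u$, and the risk
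$$R(W,\mathsf Q)=\mathbb E\,[f_W(x+u)-f_*(x+u)]^2 .$$
We consider two neighborhoods of $\mathsf P$.

- **Mean shifts**, $\mathcal N_{\rm mean}(\Delta)$: $u$ is constant and $\|u\|\le\Delta$.
- **Transport shifts**, $\mathcal N_{\rm tr}(\Delta)$: $\mathbb E\|u\|^2\le\Delta^2$ and $\|u\|\le\rho$ almost surely.

The cap $\rho$ is any sequence with $1+\Delta\ll\rho\ll\sqrt d$, and it does not enter the answer. It says that no input is moved by a constant fraction of its norm.

Let $R_{\rm id}$ be the asymptotic in-distribution risk, given in Section 4.1. For a chosen seed $W_0$ and a tolerance $\delta$, define
$$R^{\diamond}_{\rm shift}(W_0)=\sup\big\{R(W_0,\mathsf Q):\ \mathsf Q\in\mathcal N_\diamond(\Delta),\ \operatorname{Med}_W R(W,\mathsf Q)\le R_{\rm id}+\delta\big\},$$
where $\diamond\in\{\mathrm{mean},\mathrm{tr}\}$. The shift may depend on the data, $\beta$ and $W_0$, but not on the fresh seed $W$.

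D'Amour et al. use the mean over $W$. We use the median so that rare ill-conditioned seeds play no role at $\lambda=0$. Corollary 3 recovers the mean for $\lambda>0$ at proportional width.

### 2.3 Fixed Shifts and Adversarial Shifts

One line of work evaluates random features under shifts that do not depend on the seed. Mei and Montanari (2022) compute the in-distribution risk. Adlam and Pennington (2020) and d'Ascoli et al. (2020) isolate the variance due to initialization. Tripuraneni et al. (2021) and Lee et al. (2023) compute risk and disagreement under a change of covariance. The in-distribution constants $B,V,T$ below are versions of quantities in these papers. Hao et al. (2024) bound the risk under additive shifts that are independent of the input.

A second line attacks a single predictor. The closest result is that of Hassani and Javanmard (2024), who obtain the exact adversarial risk of adversarially trained ReLU random features at proportional width. Mehrabi et al. (2021) use a first-order expansion of the Wasserstein risk, and Dohmatob and Bietti (2022) compute gradient norms. Local linearity, which we also exploit, underlies attacks on untrained networks (Montanari and Wu, 2022).

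These results do not constrain the effect of a shift on retrained models. Doing so requires the joint geometry of the gradients of different seeds, uniformly over input-dependent shifts. Tsilivis and Kempe (2022) observe that such gradients cluster around a kernel gradient in wide networks. We compute the deviation from that gradient to leading order.

## 3 Warm-Up: Seed-Specific Shifts in a Linear Model

Suppose that seed $i$ has error $e_i(x)=\langle b+g_i,x\rangle$, where $b,g_0,g_1,\dots$ are orthogonal. Let $\|b\|^2=B$, $\|g_i\|^2=V$ and $R=B+V$. There are three ways to single out seed $0$.

First, a mean shift of length $\Delta$ along $g_0$ raises its risk to $R+V\Delta^2$ and leaves the other seeds alone.

Second, the displacement along $g_0$ can be made proportional to $e_0(x)$. This amplifies the existing error and gives the larger risk $(\sqrt R+\sqrt V\Delta)^2$.

Third, the shared direction $b$ is also useful. Moving along it can rotate the shared error $\langle b,x\rangle$ toward $\langle g_0,x\rangle$ without changing its $L^2$ norm. Other seeds keep their risk, while the two parts of seed $0$'s error become correlated.

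In the random feature model, the seed-specific gradient also varies with $x$. We show that, once this is accounted for, these mechanisms exhaust the possibilities.

## 4 Theoretical Analysis of Seed-Specific Shifts

### 4.1 Shared and Seed-Specific Error

Let $\pi$ be the limiting Marchenko–Pastur law of the eigenvalues of $\mu_1^2X^\top X/d$. Let $\varpi$ be $\pi$ with mass $\psi_2-1$ added at zero. This is the corresponding measure for $\mu_1^2XX^\top/d$, and has total mass $\psi_2$.

For $\lambda>0$, let $\gamma>0$ be the unique solution of
$$\frac\lambda\gamma+\frac1{\psi_1}\int\frac{t+\mu_*^2}{t+\nu}\,d\varpi(t)=1,\qquad \nu=\mu_*^2+\gamma .$$
For $\lambda=0$, take the limit as $\lambda\downarrow0$. Define
$$B=\int\frac{r^2\nu^2+s^2\mu_1^2t}{(t+\nu)^2}\,d\pi,\qquad \omega=\int\frac{\nu^2+\mu_*^2t}{(t+\nu)^2}\,d\pi,$$
$$J=\int\frac{(r^2t/\mu_1^2+s^2)(t+\mu_*^2)}{(t+\nu)^2}\,d\varpi,\qquad T=J\Big/\Big(\frac Nd-\int\frac{(t+\mu_*^2)^2}{(t+\nu)^2}\,d\varpi\Big),$$
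$$V_1=\mu_1^2\omega T,\qquad V=V_1+\mu_*^2T,\qquad \Gamma=V_1+\mu_\sharp^2T,\qquad R_{\rm id}=B+V .$$

Here $B$ is the error shared by all seeds and $V$ is the seed-specific error. The seed-specific gradient has squared norm $\Gamma$, and its average over inputs has squared norm $V_1$. The quantities $V_1,V,\Gamma$ are all of order $d/N$.

For example, for noiseless ReLU interpolation with $\psi_1>\psi_2$,
$$V_1=\frac{r^2\omega(1-\omega)}{N/d-\psi_2},\qquad \Gamma=\frac{r^2(1-\omega^2)}{N/d-\psi_2}.$$

### 4.2 The Worst Shift

Define
$$F_{\rm mean}=R_{\rm id}+\max\Big\{(\sqrt B\alpha_1+\sqrt{V_1}\alpha_2)^2:\ \alpha_1^2+\alpha_2^2\le\Delta^2,\ B\alpha_1^2\le\delta\Big\},$$
$$F_{\rm tr}=\max\Big(\sqrt{B(1+\alpha_1)^2+(\sqrt V+\sqrt B\alpha_2)^2}+\sqrt\Gamma\,\alpha_3\Big)^2 ,$$
where the second maximum is over $\alpha\in\mathbb R^3$ with
$$\|\alpha\|\le\Delta,\qquad B\big[(1+\alpha_1)^2+\alpha_2^2\big]\le B+\delta .$$

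**Theorem 1.** *Let $\Delta=\Delta_d\ge0$ satisfy $\Delta=o(\sqrt d)$ and $\Delta^2d/N=O(1)$. Let $\diamond\in\{\mathrm{mean},\mathrm{tr}\}$.*

1. *For every fixed $\delta>0$, $R^\diamond_{\rm shift}(W_0)=F_\diamond+o_P(1)$.*
2. *For every fixed $\delta\ge0$, there is a shift $\mathsf Q\in\mathcal N_\diamond(\Delta)$, constructed from the data, $\beta$ and $W_0$, such that*
$$R(W_0,\mathsf Q)=F_\diamond+o_P(1),\qquad R(W,\mathsf Q)\le R_{\rm id}+\delta+o_P(1)$$
*for an independent seed $W$.*

At zero tolerance, the formulas give
$$F_{\rm mean}=R_{\rm id}+V_1\Delta^2,\qquad F_{\rm tr}\ge(\sqrt{R_{\rm id}}+\sqrt\Gamma\Delta)^2 .$$
For $\psi_1<\infty$, $\delta=0$ and small $\Delta$, expanding the maximum gives
$$F_{\rm tr}=R_{\rm id}+2\Delta\sqrt{\Gamma R_{\rm id}+BV}+O(\Delta^2).$$
The term $BV$ comes from the third mechanism of Section 3.

For comparison, take $\psi_1<\infty$ and $\Delta$ fixed. The shift of D'Amour et al. is along the component of $W_0^\top\theta$ orthogonal to $\beta$. Equation (12) below shows that it adds $\Delta^2(V_1+B_\perp)$ to the chosen seed's risk and $\Delta^2B_\perp^2/(V_1+B_\perp)$ to a typical seed's risk. Here
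$$B_\perp=B-r^2\Big(\int\frac{\nu}{t+\nu}\,d\pi\Big)^2>0 .$$
The ratio of these two increases tends to one as $\psi_1\to\infty$. The shifts in Theorem 1 remain selective in this limit.

### 4.3 Width and Ensembles

**Corollary 2.** *If $N=o(d^2)$, then for every fixed $A>0$ there is a mean shift of norm $\sqrt{A/V_1}=o(\sqrt d)$ with*
$$R(W_0,\mathsf Q)=R_{\rm id}+A+o_P(1),\qquad R(W,\mathsf Q)=R_{\rm id}+o_P(1).$$
*If $\liminf N/d^2>0$, then $R^{\rm tr}_{\rm shift}(W_0)\le R_{\rm id}+\delta+o_P(1)$ for every $\delta>0$ and every $\Delta=o(\sqrt d)$.*

**Corollary 3.** *Let $\psi_1<\infty$.*

1. *Fix $K$ and numbers $R_1,\dots,R_K\ge0$. For independent seeds $W_1,\dots,W_K$, there is one transport shift with*
$$\mathbb E\|u\|^2=\Gamma^{-1}\sum_i(\sqrt{R_i}-\sqrt{R_{\rm id}})^2+o_P(1)$$
*under which $W_i$ has risk $R_i+o_P(1)$ for every $i$, and a fresh seed has risk $R_{\rm id}+o_P(1)$.*
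2. *There is $\Delta_0>0$ such that, for fixed $\Delta\le\Delta_0$, Theorem 1 holds for transport shifts with no cap, that is, over the whole 2-Wasserstein ball.*
3. *If $\lambda>0$, Theorem 1 also holds with $\mathbb E_W$ in place of $\operatorname{Med}_W$.*

## 5 Discussion: Implications for Stress Testing

First, the direction that singles out a seed is the difference between its gradient and the shared gradient. Using the seed's whole gradient mixes this direction with a failure common to all seeds.

Second, in-distribution agreement is a weak guarantee. When $d\ll N\ll d^2$, two seeds compute asymptotically the same function in $L^2(\mathsf P)$. A shift of vanishing relative size can still separate their risks by any constant.

Finally, our results concern isotropic inputs, a linear target and $n$ proportional to $d$. We do not determine the value of the uncapped Wasserstein problem at large radius, where a small amount of mass can travel a distance of order $\sqrt d$.

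## Appendix A. Complete Theoretical Analysis

### A.1 General Definitions

Put $\varepsilon=\sqrt{d/N}$. Positive constants $C,c$ depend only on the model parameters. The seeds $W,W',W_0$ are independent. Convergence in probability can be checked along subsequences, so we may condition on the data and assume that any $o_P(1)$ statement already proved holds conditionally.

A transport shift can spend its whole budget on a small set of inputs. To control this, call a random function $Y(x)$ *negligible* if
$$\rho^2\,\mathsf P\{x:|Y(x)|>\eta\}=o_P(1)\quad\text{for every }\eta>0 .$$
Since $\rho^2=o(d)$, a tail bound of order $1/d$ suffices. In particular, $\mathbb E_xY^2=O_P(1/d)$ suffices.

The following proposition contains everything we need about the model.

**Proposition 4.** *There are a function $\bar f$, differentiable away from zero, and a vector $b$, both independent of the seed, with the following properties. Put*
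$$\bar e=\bar f-f_*,\qquad \xi_W=f_W-\bar f,\qquad g_W(x)=W^\top(\theta\odot\sigma'(Wx))-\nabla\bar f(x).$$

*(a) With probability tending to one, $f_W$ and $\bar f$ are $C$-Lipschitz and $\|g_W\|\le C$. Also $\|b\|^2=B+o_P(1)$ and $\|\bar e-\langle b,\cdot\rangle\|_{L^2(\mathsf P)}=o_P(1)$. The function $\sup_{\|u\|\le\rho}\|\nabla\bar e(x+u)-b\|$ is negligible.*

*(b) In $L^2(\mathsf P)$, $\|\xi_W\|^2=V+o_P(1)$ and $\langle\xi_W,\xi_{W'}\rangle=o_P(1)$.*

*(c) The following function is negligible:*
$$\sup_{\|u\|\le\rho}\frac{|\xi_W(x+u)-\xi_W(x)-\langle g_W(x),u\rangle|}{\varepsilon(1+\|u\|)} .$$

*(d) The functions $\varepsilon^{-2}(\|g_W\|^2-\Gamma)$, $\varepsilon^{-2}\langle g_W,g_{W'}\rangle$ and $\varepsilon^{-1}\langle g_W,b\rangle$ are negligible. For independent $x,x'\sim\mathsf P$,*
$$\langle g_W(x),g_W(x')\rangle=V_1+o_P(\varepsilon^2).$$

We prove the proposition for $\psi_1<\infty$ in Sections A.3–A.4, and for $\psi_1=\infty$ in Section A.5. Section A.6 derives the results of Section 4 from it.

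### A.2 Random Featurization Maps

We use the following standard facts (see, e.g., Vershynin, 2018).

- An $\ell$-Lipschitz function $F$ on the unit sphere has $C\ell/\sqrt d$-subgaussian fluctuations. The Poincaré inequality $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2/d$ holds there and on products of spheres.
- Take $N$ iid $C$-subgaussian vectors in $\mathbb R^p$, with $p=O(N)$. The matrix with these columns has norm at most $C(\sqrt N+t)$ with probability $1-2e^{-t^2}$. Their empirical second-moment matrix is within $C\sqrt{p/N}$ of its mean with probability $1-2e^{-p}$.

Write $z=\langle w,x\rangle$, which is asymptotically standard Gaussian. Let $\sigma_0=\mathbb E\sigma(z)$ and $Z_c=Z-\sigma_0\mathbf 1\mathbf 1^\top$. With probability tending to one,
$$\|X\|+\|y\|\le C\sqrt d,\qquad \|W\|\le C/\varepsilon,\qquad \|Z_c\|\le C\sqrt N .$$

Part (i) of the next lemma is a standard kernel linearization (Ghorbani et al., 2021).

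**Lemma 5.** *Let $F$ be bounded or Lipschitz, with orthogonal decomposition $F(z)=F_0+F_1z+F^\perp(z)$.*

*(i) For $p=O(d)$ iid uniform unit vectors $v_i$, in operator norm,*
$$\big(\mathbb E_xF^\perp(\langle v_i,x\rangle)F^\perp(\langle v_j,x\rangle)\big)_{ij}=\|F^\perp\|_2^2I+o_P(1),$$
$$(\langle v_i,v_j\rangle^2)_{ij}=I+\mathbf 1\mathbf 1^\top/d+o_P(1).$$

*(ii) For $k\in L^2(w)$,*
$$\operatorname{Var}_x\mathbb E_w[F(z)k]\le \frac{C\|k\|_2^2}d,\qquad \mathbb E_x\big\|\mathbb E_w[(F(z)-F_0)kw]\big\|^2\le C\Big(\frac{\|k\|_2^2}{d^2}+\frac{(\mathbb Ek)^2}d\Big).$$

*Proof.* Let $D_l$ be the dimension of the spherical harmonics of degree $l$. Let $Q_l$ be the Gegenbauer polynomial with $Q_l(1)=1$, and let $c_l$ be the squared norm of the degree-$l$ part of $F$.

The first matrix in (i) is $\sum_{l\ge2}c_lQ_l(\langle v_i,v_j\rangle)$. The off-diagonal part of the terms with $l\ge3$ has expected squared Frobenius norm at most $Cp^2/D_3=O(1/d)$.

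For $l=2$, we have $Q_2(t)=(dt^2-1)/(d-1)$ and
$$\mathbb E_vQ_2(\langle v_1,v\rangle)Q_2(\langle v,v_2\rangle)=Q_2(\langle v_1,v_2\rangle)/D_2 .$$
The fourth power of the off-diagonal part therefore has expected trace at most $p^4/D_2^3+2p^3/D_2^2+p^2\mathbb EQ_2^4=O(1/d)$. This proves both statements in (i).

By the Funk–Hecke formula, $k\mapsto\mathbb E_w[F(z)k]$ acts on degree $l$ by a multiplier whose square is $c_l/D_l$. This gives the first bound in (ii). Applied to the coordinates of $kw$, it also bounds the contribution of $F^\perp$ to the second by $C\|k\|_2^2/d^2$. The linear part contributes $F_1^2\|\mathbb E[kww^\top]\|_F^2$. Since $\operatorname{Var}(w^\top Aw)\le C\|A\|_F^2/d^2$, we have $\|\mathbb E[k(ww^\top-I/d)]\|_F\le C\|k\|_2/d$, which finishes the proof. ∎

Let $\varphi(w)=\sigma(Xw)$, $\Phi=\mathbb E_w\varphi\varphi^\top$ and $S=\mu_1^2XX^\top/d$. The map $\varphi$ is $C\sqrt d$-Lipschitz. By Lemma 5 and symmetry,
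$$\Phi=\sigma_0^2\mathbf 1\mathbf 1^\top+S+\mu_*^2I+o_P(1)\succeq cI,\qquad \mathbb E[w\varphi^\top]=(\mu_1+o(1))X^\top/d. \tag{1}$$

By rotation invariance, we may take $\beta$ uniform on its sphere. Given $X$, the vector $y$ is then centered with covariance $r^2S/\mu_1^2+s^2I\preceq CI$.

This has a useful consequence. Suppose that the linear map $y\mapsto\theta$ has norm at most $C/\sqrt N$. The maps $y\mapsto\mathbf 1^\top\theta$ and $y\mapsto\sigma_0(\mathbf 1^\top\theta)\mathbf 1=(Z-Z_c)\theta$ then have bounded norm. Hence
$$\mathbf 1^\top\theta=O_P(1),\qquad \mathbb E_xf_W=\sigma_0\mathbf 1^\top\theta=O_P(n^{-1/2}). \tag{2}$$

Define
$$h(w)=\varphi(w)^\top(\Phi+\gamma)^{-1}y,\qquad \bar a=\frac{\mu_1^2}dX^\top(S+\nu)^{-1}y,\qquad b=\bar a-\beta .$$
Bounded quadratic forms in $\beta$ and in the noise divided by $\sqrt d$ concentrate around their means. The rank-one term in (1) changes bounded functions of $\Phi$ appearing below by matrices of bounded rank and norm, so it does not affect these means in the limit. The Marchenko–Pastur theorem therefore gives, in probability,
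$$\begin{gathered}\|h\|_2^2/d\to J,\qquad \|\mu_1\mathbb E[wh]-\bar a\|\to0,\qquad \|b\|^2\to B,\\ 1-d^{-1}\operatorname{tr}S\big[2(\Phi+\gamma)^{-1}-\Phi(\Phi+\gamma)^{-2}\big]\to\omega .\end{gathered} \tag{3}$$
The same limits hold if $\gamma$ is replaced by a function of $X$ that converges to it.

### A.3 Random Features Model: Risk at Proportional Width

In this section and the next, $\psi_1<\infty$ and $\bar f(x)=\langle\bar a,x\rangle$. We first reduce the case $\lambda=0$ to positive ridge.

**Lemma 6.** *If $\psi_1\ne\psi_2$, then with probability tending to one, all $\min(n,N)$ singular values of $Z$ exceed $c\sqrt d$. On this event $y\mapsto\theta$ has norm at most $C/\sqrt N$, and $\|\theta(\lambda)-\theta(0)\|\le C\lambda$.*

*Proof.* We use Theorem 1.5 of Chafaï and Tikhomirov (2018). Let $k_1,\dots,k_N$ be iid, centered and isotropic in $\mathbb R^n$, with $n/N$ converging to a limit in $(0,1)$. Suppose that their squared one-dimensional marginals are uniformly integrable. Suppose also that $\mathbb P(\|\Pi k\|^2\ge(1+f(q))q)\le g(q)$ for every orthogonal projection $\Pi$ of rank $q$, where $f(q),g(q)\to0$. Then
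$$\liminf\ \mathbb E\lambda_{\min}\Big(\sum_jk_jk_j^\top\Big)\Big/(\sqrt N-\sqrt n)^2\ge1 .$$

If $\psi_1>\psi_2$, apply this to $\pm\Phi^{-1/2}\varphi(w)$ with an independent fair sign, which does not change the sum. The marginals are subgaussian. Poincaré gives $\operatorname{Var}\|\Pi k\|^2\le Cq$, so we can take $f(q)=q^{-1/4}$ and $g(q)=Cq^{-1/2}$.

The smallest singular value of $\Phi^{-1/2}Z$ is $C\sqrt d$-Lipschitz in $W$, so its variance is bounded. It therefore exceeds $c\sqrt d$ with probability tending to one, and (1) transfers this bound to $Z$. If $\psi_1<\psi_2$, exchange the roles of $X/\sqrt d$ and $W$. The last assertions follow from the singular value decomposition. ∎

The next lemma follows the leave-one-out method of Louart et al. (2018); see Jacot et al. (2020) for the effective ridge. We include a proof because our features have a large mean.

**Lemma 7.** *Let $\varphi$ be any $C\sqrt d$-Lipschitz map from the unit sphere to $\mathbb R^p$, with $p=O(d)$. Put $\varphi_j=\varphi(w_j)$, $\Phi=\mathbb E\varphi\varphi^\top$ and $\hat\Phi=N^{-1}\sum_j\varphi_j\varphi_j^\top$. For $\lambda>0$, let $\gamma_d>0$ solve*
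$$\lambda=\gamma_d\big(1-N^{-1}\operatorname{tr}\Phi(\Phi+\gamma_d)^{-1}\big).$$
*Then $\lambda\le\gamma_d\le C$, and for deterministic $v$,*
$$\lambda v^\top(\hat\Phi+\lambda)^{-1}v=\gamma_dv^\top(\Phi+\gamma_d)^{-1}v+o_P(\|v\|^2),\qquad \mathbb E[\varphi_1^\top(\hat\Phi+\lambda)^{-1}v]^4\le C\|v\|^4 .$$

*Proof.* Let $G=(\hat\Phi+\lambda)^{-1}$, and let $G_1$ be the same matrix with $\varphi_1$ omitted. With $\kappa_1=(1+\varphi_1^\top G_1\varphi_1/N)^{-1}$,
$$G\varphi_1=\kappa_1G_1\varphi_1,\qquad G=G_1-\kappa_1G_1\varphi_1\varphi_1^\top G_1/N .$$

Write $\Phi=\bar\varphi\bar\varphi^\top+\Sigma$, where $\bar\varphi=\mathbb E\varphi$ and $\|\Sigma\|\le C$. The matrix $\bar\varphi\mathbf 1^\top$ is the difference of the matrix with columns $\varphi_2,\dots,\varphi_N$ and its centered version $Z_{c,1}$. Hence
$$\Phi\preceq C(1+\|Z_{c,1}\|^2/N)\,G_1^{-1},$$
so $\|\Phi^{1/2}G_1\Phi^{1/2}\|$ has bounded moments of every order. Subgaussianity then gives $\mathbb E(\varphi_1^\top G_1v)^4\le C\|v\|^4$. This proves the moment bound. It also gives $\|\mathbb EG-\mathbb EG_1\|=O(1/N)$ and, by Efron–Stein, $\operatorname{Var}(v^\top Gv)\le C\|v\|^4/N$.

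Given $G_1$, the variance of $\varphi_1^\top G_1\varphi_1$ is at most $C\operatorname{tr}G_1\Phi G_1$, which has mean $O(N)$. Its conditional mean is $\operatorname{tr}\Sigma G_1+\bar\varphi^\top G_1\bar\varphi$. The first term has variance $O(N)$ by bounded differences, and the second has bounded moments. Thus $\kappa_1-\kappa\to0$ in $L^4$, where $\kappa=\mathbb E\kappa_1\ge c$.

Now
$$I-\lambda\mathbb EG=\kappa\Phi\,\mathbb EG_1+\mathbb E[(\kappa_1-\kappa)\varphi_1\varphi_1^\top G_1].$$
Multiply by $\bar G=(\kappa\Phi+\lambda)^{-1}$. Since $\|\Phi^{1/2}\bar G\|\le C$, Hölder's inequality gives $\|\mathbb EG-\bar G\|\to0$. Consequently
$$1-\kappa=N^{-1}\mathbb E\operatorname{tr}\hat\Phi G=N^{-1}\operatorname{tr}\kappa\Phi\bar G+o(1).$$
The function $\kappa\mapsto\kappa+N^{-1}\operatorname{tr}\kappa\Phi(\kappa\Phi+\lambda)^{-1}$ has derivative at least one and equals one at $\lambda/\gamma_d$. Therefore $\kappa-\lambda/\gamma_d\to0$, and the remaining claims follow. ∎

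**Lemma 8.** *Put $a=\mu_1W^\top\theta$. For every bounded vector $v$ independent of $W$,*
$$\|\theta\|^2=T+o_P(1),\qquad \|a-\bar a\|^2=V_1+o_P(1),\qquad \langle a-\bar a,v\rangle=o_P(1). \tag{4}$$
*For every $\eta>0$ there is $M$ such that, for large $d$ and with probability at least $1-\eta$, some $\tilde\theta$ satisfies $\|\theta-\tilde\theta\|\le\eta$ and $\|\tilde\theta\|_\infty\le M/\sqrt d$.*

*Proof.* First let $\lambda>0$. For $\tau\in[0,1]$, define
$$\mathcal F(\tau,\lambda)=\min_\vartheta\ \frac{\|y-Z\vartheta\|^2}d+\tau\|W^\top\vartheta-v\|^2+\frac{\lambda N}d\|\vartheta\|^2,$$
$$\mathcal H(\tau,\gamma)=\min_{k\in L^2(w)}\ \frac{\|y-\mathbb E[\varphi k]\|^2}d+\tau\|\mathbb E[wk]-v\|^2+\frac\gamma d\|k\|_2^2 .$$
These are ridge problems with feature map $\varphi_\tau=(\varphi,\sqrt{\tau d}\,w)$ and response $y_\tau=(y,\sqrt{\tau d}\,v)$. Their values are $\lambda y_\tau^\top(\hat\Phi_\tau+\lambda)^{-1}y_\tau/d$ and $\gamma y_\tau^\top(\Phi_\tau+\gamma)^{-1}y_\tau/d$. Lemma 7 thus gives
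$$\mathcal F(\tau,\lambda)=\mathcal H(\tau,\gamma_d(\tau,\lambda))+o_P(1). \tag{5}$$

Let $Ak=\mathbb E[\varphi k]$, and let $\Pi$ project $L^2(w)$ onto linear functions. The nonzero eigenvalues of $\Phi_\tau$ are those of $A^*A+\tau\Pi$, which acts on a fixed space of dimension at most $n+d$. The trace defining $\gamma_d$ therefore has first and second derivatives $O(d)$ in $(\tau,\gamma_d)$. Implicit differentiation gives
$$(\partial_\lambda\gamma_d)^{-1}=1-N^{-1}\operatorname{tr}\Phi_\tau^2(\Phi_\tau+\gamma_d)^{-2}\ge\lambda/\gamma_d\ge c,$$
$$\partial_\tau\gamma_d\big|_{\tau=0}=\partial_\lambda\gamma_d\cdot N^{-1}\gamma_d^2\operatorname{tr}\Pi(A^*A+\gamma_d)^{-2}.$$
In particular, $\gamma_d$ has bounded second derivatives locally in $\lambda$. So do $\mathcal F$ and $\mathcal H$, by strong convexity and $\|W\|\le C$. Finite differences therefore allow us to differentiate (5), including from the right at $\tau=0$.

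By (1), $\gamma_d(0,\lambda)\to\gamma$. The envelope theorem in $\lambda$, together with (3), gives $\|\theta\|^2=T+o_P(1)$. In $\tau$, it gives
$$\|W^\top\theta-v\|^2=\|\mathbb E[wh]-v\|^2+T\,d^{-1}\gamma_d^2\operatorname{tr}\Pi(A^*A+\gamma_d)^{-2}+o_P(1).$$
Use $\gamma_d(A^*A+\gamma_d)^{-1}=I-A^*(\Phi+\gamma_d)^{-1}A$, $AA^*=\Phi$ and $A\Pi A^*=S+o(1)$. By (3), the factor multiplying $T$ tends to $\omega$. Thus
$$\|a-v\|^2=\|\bar a-v\|^2+V_1+o_P(1)$$
for every bounded $v$ independent of $W$. Evaluating at $\bar a$ and $\bar a+v$ proves (4).

Since $N\theta_j=\varphi_j^\top(\hat\Phi+\lambda)^{-1}y$, Lemma 7 also gives $\mathbb E_W\|\theta\|_4^4\le C/d$. Clipping the entries at $\pm M/\sqrt d$ changes $\theta$ by at most $\sqrt d\,\|\theta\|_4^2/M$, which proves the last assertion.

For $\lambda=0$, use Lemma 6 and let the ridge decrease to zero after $d\to\infty$. The quantities $\bar a,T,V_1$ are continuous in this limit. Indeed, $\nu\ge\mu_*^2$, and the denominator of $T$ remains positive when $\psi_1\neq\psi_2$. ∎

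Part (a) of Proposition 4 now follows from (3) and the norm bounds. For part (b), (2) gives, in $L^2(\mathsf P)$,
$$\xi_W(x)=\langle a-\bar a,x\rangle+\theta^\top\sigma^\perp(Wx)+o_P(1).$$
Apply Lemma 5(i) to the rows of $W$ and $W'$ together, and then use (4).

### A.4 Random Features Model: Sensitivity at Proportional Width

Fix $\eta>0$, and take $M\ge1$ and $\tilde\theta$ from Lemma 8. Choose a finite union $\mathcal K$ of compact intervals that avoids the exceptional points of $\sigma$ and has Gaussian measure at least $1-(\eta/M)^2$.

Majorize the indicator of $\mathcal K^c$ by a Lipschitz function and use concentration in $x$. Outside a set of inputs of measure $e^{-c_\eta d}$, at most $C(\eta/M)^2d$ of the numbers $z_j=\langle w_j,x\rangle$ lie outside $\mathcal K$. We call the remaining inputs *regular*.

**Proof of (c).** Choose $\iota>0$ such that $|\sigma'(t+t')-\sigma'(t)|\le\eta$ for $t\in\mathcal K$ and $|t'|\le\iota$. Put $u_j=\langle w_j,u\rangle$. The remainder in (c) is $\sum_j\theta_jr_j$, where
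$$r_j=\sigma(z_j+u_j)-\sigma(z_j)-\sigma'(z_j)u_j .$$
We always have $|r_j|\le C|u_j|$, and $|r_j|\le\eta|u_j|$ if $z_j\in\mathcal K$ and $|u_j|\le\iota$.

At most $C\rho^2/\iota^2=o(d)$ indices have $|u_j|>\iota$. For regular $x$, the restriction of $\theta$ to all exceptional indices therefore has norm at most $C\eta$. Cauchy–Schwarz bounds the remainder by $C\eta\|u\|$, simultaneously for all $\|u\|\le\rho$. This proves (c).

**Proof of (d).** Put $\chi=\sigma'-\mu_1$. Then
$$g_W=a-\bar a+q_W,\qquad q_W(x)=W^\top(\theta\odot\chi(Wx)).$$
We have $\mathbb E_xq_W=\chi_0W^\top\theta=o_P(1)$, where $\chi_0=\mathbb E\chi(z)\to0$.

Let $U$ stack $W$ and $W'$. Entrywise multiplication by the correlation matrix $UU^\top$ does not increase operator norms. Lemma 5(i) therefore gives
$$(UU^\top)\odot\mathbb E_x[\chi(Ux)\chi(Ux)^\top]=\mu_\sharp^2I+\chi_1^2\mathbf 1\mathbf 1^\top/d+o_P(1).$$
Using (2) and (4), we obtain
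$$\mathbb E_x\|q_W\|^2=\mu_\sharp^2T+o_P(1),\qquad \mathbb E_x\langle q_W,q_{W'}\rangle=o_P(1).$$

It remains to prove concentration in $x$. Choose a Lipschitz function $\tilde\chi$ with $|\tilde\chi|\le C$ that is within $\eta$ of $\chi$ on $\mathcal K$. The map $\tilde q(x)=W^\top(\tilde\theta\odot\tilde\chi(Wx))$ is bounded and $C_\eta/\sqrt d$-Lipschitz. It is within $C\eta$ of $q_W$ at regular inputs.

Consequently, each of $\|q_W\|^2$, $\langle q_W,q_{W'}\rangle$ and $\langle q_W,v\rangle$, for bounded $v$ independent of $x$, is within $C\eta$ of its mean outside a set of measure $e^{-c_\eta d}$. Together with (4), this proves (d). For the last statement of (d), take $v=g_W(x')$. ∎

### A.5 Random Features Model: Sensitivity at Large Width

Now let $\psi_1=\infty$, so that $\varepsilon\to0$ and $\gamma=\lambda$. Take $\bar f(x)=\mathbb E_w[h(w)\sigma(\langle w,x\rangle)]$, the kernel predictor. Write $\hat{\mathbb E}$ for the average over $w_1,\dots,w_N$.

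The vector $k=\Phi^{-1/2}\varphi$ is isotropic, $C$-subgaussian and $C\sqrt d$-Lipschitz. Put
$$\hat I=\hat{\mathbb E}kk^\top,\qquad H=(I+\lambda\Phi^{-1})^{-1},\qquad \zeta=H\Phi^{-1/2}y,\qquad \hat\zeta=(\hat I+\lambda\Phi^{-1})^{-1}\Phi^{-1/2}y .$$
Then $h=\langle k,\zeta\rangle$ and $N\theta_j=\hat h(w_j)$, where $\hat h=\langle k,\hat\zeta\rangle$. With probability at least $1-e^{-cd}$, we have $\|\hat I-I\|\le C\varepsilon$, and hence
$$\|\hat\zeta-\zeta\|\le C\varepsilon\sqrt d,\qquad \|\hat\zeta-\zeta+H(\hat I-I)\zeta\|\le C\varepsilon^2\sqrt d . \tag{6}$$
Also $\|\theta\|\le C\|y\|/\sqrt N$, so (2) and the Lipschitz bounds in (a) hold.

Since $\rho=o(\sqrt d)$, the variable $\langle w,u\rangle$ tends to zero in probability uniformly over $\|u\|\le2\rho$. Continuity of $\sigma'$ outside a finite set gives, uniformly in $x$,
$$\sup_{\|u\|\le2\rho}\|\sigma'(z+\langle w,u\rangle)-\sigma'(z)\|_{L^8(w)}\to0 . \tag{7}$$

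Define $M_x=\mathbb E_w[\sigma'(z)wk^\top]$ and $M=\mu_1\mathbb E[wk^\top]$. Both have operator norm at most $C/\sqrt d$. Summing Lemma 5(ii) over the coordinates of $k$, and using $\|\mathbb Ek\|\le1$, gives
$$\mathbb E_x\big\|M_x-\mathbb E\sigma'(z)\cdot\mathbb E[wk^\top]\big\|_F^2\le C/d . \tag{8}$$
In particular, $\|M_x-M\|_F$ is negligible.

**Proof of (a).** We have $\nabla\bar f(x)=M_x\zeta$. The vector $\zeta$ is a bounded linear image of $y$, whose covariance is bounded. Averaging over $y$ and using (8) and (3) shows that $\|\nabla\bar f(x)-\bar a\|$ is negligible. Hölder's inequality and (7) give
$$\sup_{\|u\|\le\rho}\|\nabla\bar f(x+u)-\nabla\bar f(x)\|\to0$$
uniformly in $x$. This proves the gradient statement.

By Poincaré, $\bar e-\langle b,\cdot\rangle$ has vanishing variance. Its mean is $\sigma_0^2\mathbf 1^\top(\Phi+\lambda)^{-1}y$. Since $n\sigma_0^2\mathbf 1=(\Phi-\operatorname{Cov}\varphi)\mathbf 1$, this is a linear functional of $y$ with norm $O(n^{-1/2})$. It is therefore $o_P(1)$.

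**Proof of (d).** Fix $x$. Covariance concentration for the vector $(\sqrt d\,\sigma'(z)w,k)$ shows that the empirical version of $M_x$ is within $C\varepsilon/\sqrt d$ of $M_x$, with probability $1-e^{-cd}$. Together with (6), this gives
$$g_W(x)=g^\circ_W(x)+O(\varepsilon^2),\qquad g_W^\circ(x)=(\hat{\mathbb E}-\mathbb E)[hv_x],\qquad v_x=\sigma'(z)w-M_xHk .$$

Every unit projection of $v_x$ is $C/\sqrt d$-subgaussian, and $h$ is $C\sqrt d$-subgaussian. Thus $hv_x$ has a bounded second-moment matrix and $\mathbb E\|hv_x\|^4\le Cd^2$. Expanding the sums of iid vectors gives, for all $x,x'$,
$$\mathbb E\langle g_W^\circ(x),g_W^\circ(x')\rangle=\frac{\mathbb E[h^2\langle v_x,v_{x'}\rangle]+O(1)}N,\qquad \operatorname{Var}\langle g_W^\circ(x),g_W^\circ(x')\rangle\le \frac{C\varepsilon^4}d,$$
$$\mathbb E\langle g_W^\circ(x),g_{W'}^\circ(x)\rangle^2\le C\varepsilon^4/d,\qquad \mathbb E\langle g_W^\circ(x),b\rangle^2\le C\varepsilon^2/d .$$
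By Chebyshev and Fubini, only the mean remains to be evaluated.

Let $h_1=h/\|h\|_2$ and $z'=\langle w,x'\rangle$. Replacing $M_x$ by $M$ changes $v_x$ in $L^4(w)$ by at most $C\|M_x-M\|_F$, which is negligible. After this replacement,
$$\langle v_x,v_{x'}\rangle=\sigma'(z)\sigma'(z')-(\sigma'(z)+\sigma'(z'))\langle w,MHk\rangle+\|MHk\|^2 .$$
By Poincaré, the two quadratic forms have variance $O(1/d)$. Their means are $\operatorname{tr}(MHM^\top)/\mu_1$ and $\operatorname{tr}(MH^2M^\top)$. Equations (1) and (3) give
$$\operatorname{tr}M(2H-H^2)M^\top\to\mu_1^2(1-\omega).$$

By Lemma 5(ii), $\mathbb E_w[h_1^2\sigma'(z)]-\mu_1$ and $\mathbb E_w[h_1^2\sigma'(z)^2]-\mu_1^2-\mu_\sharp^2$ are negligible. Applying that lemma twice gives $\mathbb E_w[h_1^2\sigma'(z)\sigma'(z')]=\mu_1^2+o_P(1)$ for independent inputs.

Thus $\mathbb E[h_1^2\|v_x\|^2]$ differs negligibly from $\mu_\sharp^2+\mu_1^2\omega$. For independent inputs, $\mathbb E[h_1^2\langle v_x,v_{x'}\rangle]=\mu_1^2\omega+o_P(1)$. Finally, $\|h\|_2^2/N=T(1+o_P(1))$, which proves (d).

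**Proof of (b).** Here $V\to0$. The mean of $\xi_W$ vanishes by (2) and (a). Its variance is at most $C\,\mathbb E_x\|g_W\|^2=o_P(1)$, by Poincaré, (a) and (d).

**Proof of (c).** Fix $x$, and set
$$r_u(w)=\sigma(z+\langle w,u\rangle)-\sigma(z)-\sigma'(z)\langle w,u\rangle .$$
The remainder in (c) equals
$$(\hat{\mathbb E}-\mathbb E)[\hat hr_u]+\mathbb E[(\hat h-h)r_u]. \tag{9}$$
By (7), $\|r_u\|_4=o(\|u\|/\sqrt d)$ uniformly. By (6), the second term is therefore $o(\varepsilon\|u\|)$.

For the first term, fix $\varrho\in[1,2\rho]$. For $e$ and $v$ in the unit balls of $\mathbb R^n$ and $\mathbb R^d$, put
$$Y_{e,v}=\langle k,e\rangle\sqrt d\,r_{\varrho v}/\varrho .$$
Since $|r_u-r_{u'}|\le C|\langle w,u-u'\rangle|$, increments of $Y$ have subexponential norm at most $C(\|e-e'\|+\|v-v'\|)$. Moreover $\sup\|Y_{e,v}\|_2\le\epsilon_d$ for some $\epsilon_d\to0$.

Cauchy–Schwarz gives $\mathbb E|Y|^p\le\epsilon_d(Cp)^{p-1}$ for $p\ge2$. Bernstein's inequality then yields, with probability at least $1-2e^{-t}$,
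$$|(\hat{\mathbb E}-\mathbb E)Y|\le C\big(\sqrt{\epsilon_dt/N}+t/N\big).$$

Fix $\eta\in(0,1)$ and take nets of the index set at scales $\eta_i=2^{-i}\eta$. Their log-cardinalities are at most $Cd\log(3/\eta_i)$. A union bound shows that the maximum over the first net is $o(\varepsilon)$. By Bernstein's inequality for increments, the links between consecutive nets contribute at most
$$C\varepsilon\sum_i\eta_i\log(3/\eta_i)\le C\varepsilon\eta\log(3/\eta).$$
The total failure probability is at most $Ce^{-d}$.

Take a further union bound over the $O(\log d)$ dyadic values of $\varrho$, and use $\|\hat\zeta\|\le C\sqrt d$. The first term of (9) is then at most $(C\eta\log(3/\eta)+o(1))\,\varepsilon(1+\|u\|)$ for all $\|u\|\le\rho$. Fubini's theorem proves (c), and completes the proof of Proposition 4. ∎

### A.6 Random Features Model: Distribution Shift

Here $\|\cdot\|_2$ denotes the $L^2$ norm under a perturbation $(x,u)$. All error terms tend to zero in probability. Put
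$$U=\bar e(x+u),\qquad \tilde g_W=g_W\mathbf 1\{\|g_W\|^2\le2\Gamma\}.$$
Write $\xi_0$ and $\tilde g_0$ for the functions belonging to $W_0$.

**Step 1: a uniform expansion.** Uniformly over $\mathcal N_{\rm tr}(\Delta)$,
$$\begin{aligned}\big\|(f_W-f_*)(x+u)-U-\xi_W(x)-\langle\tilde g_W(x),u\rangle\big\|_2&=o(1),\\ \|U-\langle b,x\rangle-\langle b,u\rangle\|_2&=o(1+\Delta).\end{aligned} \tag{10}$$

For the first bound, Proposition 4(c,d) bounds the integrand by $\eta\varepsilon(1+\|u\|)$ outside a set of inputs of measure $o(\rho^{-2})$. On that set, the Lipschitz bounds make it at most $C\rho$. Since $\varepsilon(1+\Delta)=O(1)$ and $\eta$ is arbitrary, the bound follows. The second bound follows in the same way from Proposition 4(a).

**Step 2: the risk of a fresh seed.** We claim that for every $\eta>0$,
$$\sup_{(x,u)}\ \mathbb P_W\Big(\Big|\sqrt{R(W,\mathsf Q)}-\sqrt{\|U\|_2^2+V}\Big|>\eta\Big)\to0 . \tag{11}$$

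For iid bounded random elements $Y,Y'$ of a Hilbert space,
$$\|\mathbb E\,Y\otimes Y\|_{\rm op}^2\le\|\mathbb E\,Y\otimes Y\|_{\rm HS}^2=\mathbb E\langle Y,Y'\rangle^2 .$$
Apply this to $\xi_W$, truncated on the vanishing event that its norm is large. By Proposition 4(b), $\langle\xi_W,v\rangle\to0$ in $W$-probability, uniformly over unit vectors $v\in L^2(\mathsf P)$ independent of $W$. In particular this holds in the directions $1$, $\langle b,\cdot\rangle$ and $\mathbb E[U\mid x]$.

Next apply the inequality to $\Sigma(x)=\mathbb E_W[\tilde g_W(x)\tilde g_W(x)^\top]$. The function $Y(x)=\varepsilon^{-4}\langle\tilde g_W,\tilde g_{W'}\rangle^2$ is bounded and negligible. Choose an event $\mathcal E$ for the seeds, of probability tending to one, on which $\rho^2\mathsf P(Y>\eta)$ is uniformly $o(1)$. Then
$$\varepsilon^{-4}\|\Sigma(x)\|^2\le\eta+C\,\mathbb P(\mathcal E^c)+C\,\mathbb P_{W,W'}(\mathcal E,\ Y(x)>\eta).$$
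The last term has mean $o(\rho^{-2})$ over $x$. Hence $\varepsilon^{-2}\|\Sigma(x)\|$ is bounded and negligible. As in Step 1,
$$\mathbb E_W\|\langle\tilde g_W,u\rangle\|_2^2\le\mathbb E\big[\|\Sigma(x)\|\,\|u\|^2\big]=o(1)$$
uniformly. Substituting these two facts into (10) proves (11).

Thus every feasible shift has $\|U\|_2^2\le B+\delta+o(1)$. Conversely, if $\|U\|_2^2$ is smaller than $B+\delta$ by a fixed margin, the shift is feasible for large $d$.

Passing to a subsequence, either $\Delta$ has a finite limit, or $\Delta\to\infty$ and $\varepsilon\Delta$ converges. In the second case $\psi_1=\infty$ and $V\to0$.

**Step 3: transport shifts with bounded $\Delta$.** Put
$$E=\frac{\langle b,x\rangle}{\|b\|},\qquad A=\frac{\langle b,u\rangle}{\|b\|},\qquad A'=\frac{\langle\tilde g_0(x),u\rangle}{\sqrt\Gamma}.$$
By Proposition 4(d), the two directions defining $A$ and $A'$ are nearly orthonormal outside a set of measure $o(\rho^{-2})$. Hence $\|A\|_2^2+\|A'\|_2^2\le\Delta^2+o(1)$. Set
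$$\alpha_1=\mathbb E[AE],\qquad \alpha_2=\|A-\alpha_1E\|_2,\qquad \alpha_3=\|A'\|_2 .$$
Then $\|\alpha\|^2\le\Delta^2+o(1)$, and (10) gives
$$\|U\|_2^2=B[(1+\alpha_1)^2+\alpha_2^2]+o(1).$$
Since $\mathbb E[E\xi_0]=o(1)$, we also have $\mathbb E[U\xi_0]\le\sqrt{BV}\alpha_2+o(1)$. The triangle inequality in (10) now gives
$$\sqrt{R(W_0,\mathsf Q)}\le\sqrt{B(1+\alpha_1)^2+(\sqrt V+\sqrt B\alpha_2)^2}+\sqrt\Gamma\alpha_3+o(1).$$
By Step 2 and compactness, $R^{\rm tr}_{\rm shift}\le F_{\rm tr}+o(1)$.

For attainment, take a maximizer $\alpha$ of the limiting problem, with $\alpha_2,\alpha_3\ge0$. If $\psi_1=\infty$, then $V,\Gamma\to0$, so we may take $\alpha_2=\alpha_3=0$ and omit the corresponding terms. Define
$$A=\alpha_1E+\alpha_2\frac{\xi_0}{\sqrt V},\qquad Y=\sqrt B(E+A)+\xi_0,\qquad u=A\frac b{\|b\|}+\alpha_3\frac{Y}{\|Y\|_2}\frac{\tilde g_0(x)}{\sqrt\Gamma}.$$
The functions $E$ and $\xi_0$ are Lipschitz and bounded in $L^2$, so they have bounded fourth moments. Setting $u=0$ where $\|u\|>\rho$, and rescaling to meet the budget, therefore changes $u$ by $o(1)$ in $L^2$.

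By (10), $\|U\|_2^2\le B+\delta+o(1)$, and the error of $W_0$ is $Y(1+\sqrt\Gamma\alpha_3/\|Y\|_2)+o(1)$. Its squared norm is $F_{\rm tr}+o(1)$.

**Step 4: transport shifts with $\Delta\to\infty$.** In this case
$$F_{\rm tr}=(\sqrt{B+\delta}+\sqrt\Gamma\Delta)^2+o(1).$$
The upper bound follows from the first line of (10), Step 2 and Proposition 4(d).

For attainment, fix $\eta>0$. Set $u=0$ on the set of vanishing measure where $|\bar e(x)|>\sqrt\Delta$, or where a negligible function in Proposition 4(a,d) exceeds a threshold that tends to zero sufficiently slowly. Elsewhere, take
$$u=(1-\eta)\Delta\frac{g_0(x)}{\|g_0(x)\|}+\tau(x)\frac b{\|b\|},\qquad |\tau(x)|\le\eta\Delta .$$
As a function of $\tau$, the value $\bar e(x+u)$ is continuous and strictly increasing, and equals $\tau\|b\|+o(\Delta)$. There is thus a unique $\tau(x)$ for which $U=\sqrt{B+\delta}$.

The omitted set contributes $o(1)$, because $\bar e^{\,2}$ is asymptotically uniformly integrable by Proposition 4(a). By (10), the error of $W_0$ is $\sqrt{B+\delta}+(1-\eta)\sqrt\Gamma\Delta+o(1)$ in $L^2$. Let $\eta$ tend to zero slowly.

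**Step 5: mean shifts.** Let $\bar g=\mathbb E_x\tilde g_0$. Proposition 4(d) gives
$$\|\bar g\|^2=V_1+o(\varepsilon^2),\qquad \langle\bar g,b\rangle=o(\varepsilon),\qquad \|\mathbb E_x\tilde g_0\tilde g_0^\top\|_F^2=V_1^2+o(\varepsilon^4).$$
The last norm squared is at least $\|\bar g\|^4+\|\operatorname{Cov}_x\tilde g_0\|_F^2$. Hence $\|\operatorname{Cov}_x\tilde g_0\|=o(\varepsilon^2)$, and $\langle\tilde g_0,u\rangle=\langle\bar g,u\rangle+o(1)$ in $L^2$, uniformly over constant $u$ with $\|u\|\le\Delta$.

Let $m(u)=\mathbb E_x\bar e(x+u)$. This function is continuous, and equals $\langle b,u\rangle+o(1+\Delta)$ by (10). Poincaré and Proposition 4(a) give $U=\langle b,x\rangle+m(u)+o(1)$ in $L^2$. Whenever $m(u)$ is bounded, as it is for feasible shifts, (10) and (11) yield
$$\begin{aligned}R(W,\mathsf Q)&=R_{\rm id}+m(u)^2+o(1),\\ R(W_0,\mathsf Q)&=R_{\rm id}+\big(m(u)+\langle\bar g,u\rangle\big)^2+o(1).\end{aligned} \tag{12}$$

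For bounded $\Delta$, project $u$ onto the asymptotically orthogonal directions $b$ and $\bar g$. This gives exactly the optimization defining $F_{\rm mean}$, with both the upper bound and attainment.

For $\Delta\to\infty$, we have $F_{\rm mean}=R_{\rm id}+(\sqrt\delta+\sqrt{V_1}\Delta)^2+o(1)$, and (12) gives this upper bound. To attain it, move by $(1-\eta)\Delta$ along $\bar g$. Then correct along $b$, as in Step 4, so that $m(u)=\sqrt\delta$.

These constructions prove part 2 of Theorem 1 and the upper bound in part 1. For the lower bound in part 1, use the constructions with tolerance $\delta'<\delta$, which makes them feasible by Step 2, and let $\delta'\uparrow\delta$. The limiting values are continuous as $\delta'\uparrow\delta$. For bounded $\Delta$, this follows by shrinking $\alpha$ toward the strictly feasible point zero. For $\Delta\to\infty$, it follows from the explicit formulas. ∎

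**Proof of Corollary 2.** For the first statement, take $\delta=0$ and $\Delta^2=A/V_1$ in Theorem 1, and use (12). For the second, enlarge $\Delta$ and $\rho$ if necessary so that $\Delta\to\infty$. Since $\Gamma\Delta^2\to0$, Step 4 gives the bound. ∎

**Proof of Corollary 3.** For part 1, put $e_i=f_{W_i}-f_*$ and take
$$u=\Gamma^{-1}\sum_i\big(\sqrt{R_i/R_{\rm id}}-1\big)\,e_i(x)\,\tilde g_{W_i}(x),$$
truncated as in Step 3. Proposition 4(d) gives the stated cost and $\|\langle b,u\rangle\|_2=o(1)$. By (10), the error of seed $i$ becomes $\sqrt{R_i/R_{\rm id}}\,e_i+o(1)$. Equation (11) handles a fresh seed.

For part 2, let $\Lambda$ be a constant that bounds the Lipschitz norm of $f_W-f_*$ with probability tending to one. Given any perturbation with $\mathbb E\|u\|^2\le\Delta^2$, put $u'=u\mathbf 1\{\|u\|\le\rho\}$ and $\Delta'=\|u'\|_2$. Let $\mathsf Q'$ be the law of $x+u'$. The event $\|u\|>\rho$ has probability $o(1)$, and the unshifted errors have bounded fourth moments. Hence, uniformly,
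$$R(W,\mathsf Q')-o(1)\le R(W,\mathsf Q)\le R(W,\mathsf Q')+\Lambda^2(\Delta^2-\Delta'^2)+o(1).$$

If $\mathsf Q$ is feasible, Steps 2–3 bound $R(W_0,\mathsf Q')$ by the objective of $F_{\rm tr}$ at an asymptotically feasible $\alpha$ with $\|\alpha\|^2\le\Delta'^2+o(1)$. Replace $\alpha_3$ by $(\alpha_3^2+\Delta^2-\Delta'^2)^{1/2}$. This remains asymptotically feasible at radius $\Delta$, and raises the objective by at least
$$\sqrt{V\Gamma}\,(\Delta^2-\Delta'^2)/\Delta-o(1).$$
For $\Delta\le\Delta_0:=\lim\sqrt{V\Gamma}/\Lambda^2$, this covers the contribution of the large displacements. The upper bound $F_{\rm tr}$ thus remains valid, and the lower bound is unchanged.

For part 3, let $\lambda>0$, so that $\|\theta\|\le C$ for every seed. The mean of $f_W$ is bounded by $C(1+\|Z_c\|/\sqrt d)$, as in the derivation of (2), and its Lipschitz constant is at most $C\|W\|$. Since $\Delta$ is bounded,
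$$\sqrt{R(W,\mathsf Q)}\le C\big(1+\|W\|+\|Z_c\|/\sqrt d\big)$$
uniformly in $\mathsf Q$. The right side has bounded moments of every order. Equation (11) therefore gives $\mathbb E_WR(W,\mathsf Q)=\|U\|_2^2+V+o(1)$ uniformly, and the rest of the proof of Theorem 1 applies unchanged. ∎
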